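# Superlinear Convergence of a Descent Method with Inexact Line-Search at Degenerate Convex Minimizers of Finite Order on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Huang, Ansari and Yao obtained convergence rates for a Riemannian descent method with an inexact line-search under uniform convexity. We construct a search direction for this method that uses only values and gradients of the objective. With it, the objective values converge superlinearly, with an explicit order, whenever the iterates tend to a minimizer near which the objective is geodesically convex, grows at least like the $q$-th power of the distance, and has Lipschitz $q$-th derivatives. The exponent $q$ is arbitrary and unknown to the method, and the Hessian may have any rank. In dimension $n$, accuracy $\varepsilon$ asymptotically costs $O(n^2\log\log(1/\varepsilon))$ gradients, with a constant depending only on $q$. There are two provisos. A fixed pattern of $O(n^2)$ sample points must avoid a null set depending on the problem. The line-search parameter tends to zero with the gradient, since no fixed value works for all $q$.

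## 1 Introduction

Many constrained or non-convex problems become unconstrained and convex on a suitable Riemannian manifold [1,2]. Fast convergence of descent methods for such problems is usually derived from a positive definite Hessian at the solution. Without it the rates deteriorate: already for $x^2+y^4$, Newton's method is only linearly convergent.

Shi and Shen [3] introduced an inexact line-search based on a quadratic model. Li, Huang, Ansari and Yao [4] carried it over to manifolds. For uniformly retraction-convex objectives they proved R-linear convergence, superlinear convergence under a Dennis–Moré condition, and quadratic convergence of Newton directions when the Hessian is Lipschitz [4, Theorems 4.1–4.3]. Beyond nonsingular Hessians, superlinear convergence is known in three main situations.

- Regularized Newton methods are quadratically convergent under a local error bound or, equivalently, the Polyak–Łojasiewicz inequality [5,6]. This allows non-isolated minimizers, but at an isolated one it forces a nonsingular Hessian.
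- Accelerated Newton and tensor-model methods handle singularities of special structure [7,8].
- Deflation [9] and high-order methods [10] use derivatives whose order increases with the degeneracy.

Among first-order methods, gradient descent with adaptive steps is nearly linearly convergent under quartic growth and a constant-rank condition [11]. For general geodesically convex functions, ellipsoid methods aim at a linear rate; see [12,13].

In this paper, uniform convexity is replaced by local convexity and the growth condition $f(x)-f(x^*)\ge c_0\,d(x,x^*)^q$, where $f$ has Lipschitz $q$-th derivatives. The case $q=2$ contains the setting of [4, Theorem 4.3]. We attach even integers $m_1\le\dots\le m_n\le q$ to $x^*$. For a new search direction, a generic sampling pattern and a vanishing line-search parameter, we prove that iterates converging to $x^*$ satisfy
$$f(x_{k+1})-f(x^*)\le C\big(f(x_k)-f(x^*)\big)^{1+m_1/m},\qquad m=\operatorname{lcm}(m_1,\dots,m_n).$$
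On an analytic Hadamard manifold, this applies from every starting point to every analytic convex function with a nonempty bounded solution set. We know of no earlier method, even in $\mathbb R^n$, that is superlinear at all such minimizers with $O(n^2)$ gradients per iteration on average.

The closest earlier idea is due to Jacobson and Oksman [14], who fit Euler's identity for a homogeneous function to values and gradients. We replace their scalar degree by a self-adjoint operator and sample on sets shaped like the sublevel sets. In $\mathbb R^n$, Proposition 4.1 is essentially Schulz's theorem on convex functions of finite type [15], and Lemma 4.1(a) is in the spirit of [16]. We extend these to geodesic convexity and show that curvature disappears under the associated rescaling. That rescaling imitates nilpotent approximation [17]. The dimension count in Lemma 4.2 is of the type used in [18], and Procedure 2.2 resembles a construction in [19].

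Section 2 describes the method, Sect. 3 proves global convergence, and Sect. 4 establishes the rate.

## 2 Preliminaries

Let $M$ be a complete connected smooth Riemannian manifold of dimension $n$, with metric $g$, norm $\|\cdot\|$ and distance $d$. A function is *convex* if it is convex along geodesics. We minimize a $C^2$ function $f:M\to\mathbb R$ and write $f_x=f\circ\exp_x$. The linear form
$$Df_x(v)=g\big(\operatorname{grad}f(\exp_xv),\,D\exp_x(v)[\cdot]\big)$$
costs one gradient evaluation. A *frame* at $x$ is a basis of $T_xM$, viewed as an isomorphism $U:\mathbb R^n\to T_xM$. Arithmetic and geometric operations are assumed exact.

**Inexact line-search** [3,4]. Let $\beta,\sigma_k\in\,]0,1[$, let $d_k$ be a descent direction and let $B_k$ be positive definite. Put $s_k=-g(\operatorname{grad}f(x_k),d_k)/g(B_kd_k,d_k)$. The step $\alpha_k$ is the largest $\alpha\in\{s_k,s_k\beta,s_k\beta^2,\dots\}$ with
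$$f_{x_k}(\alpha d_k)-f(x_k)\le\sigma_k\alpha\Big(g(\operatorname{grad}f(x_k),d_k)+\tfrac12\alpha\, g(B_kd_k,d_k)\Big).\tag{1}$$
In [3,4] the parameter $\sigma_k$ is constant.

**Remark 2.1** In [4], the retraction $R$ is required to have an isometric derivative $DR_x(\eta)$ for all $\eta$. Then $R_x$ is a local isometry, so $M$ is flat and $R=\exp$. Using the exponential mapping therefore loses no generality relative to [4].

To motivate the direction, suppose that $M=\mathbb R^n$ and that $f$ satisfies a weighted Euler identity $Df(z)[W(z-x^*)]=f(z)-f(x^*)$ with $W$ invertible. Then $Df_x(v)[Av+b]+c=f_x(v)$ for $A=W$, $b=W(x-x^*)$ and $c=f(x^*)$. This relation is linear in $(A,b,c)$, and $-A^{-1}b=x^*-x$.

Fix a *pattern* $(\xi_1,\dots,\xi_N)\in(\mathbb R^n)^N$.

**Procedure 2.1** (Fit at $x$ with frame $U$) Put $v_j=U\xi_j$. Over self-adjoint operators $A$ on $T_xM$, vectors $b\in T_xM$ and numbers $c$, minimize
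$$\sum_{j=1}^N\big(Df_x(v_j)[Av_j+b]+c-f_x(v_j)\big)^2.\tag{2}$$
The fit fails unless the minimizer is unique and all eigenvalues of $A$ lie in $]0,2/3]$.

For such an $A$, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $o_i$, define
$$U_A(t)=(t^{\lambda_1}o_1,\dots,t^{\lambda_n}o_n),\qquad \eta_A=\max_i|g(\operatorname{grad}f(x),o_i)|^{1/(1-\lambda_i)}.$$
These will estimate the shape of $\{f\le f(x^*)+t\}$ and the gap $f(x)-f(x^*)$, respectively.

**Procedure 2.2** (Frame at $x$ for a level $\delta\in\,]0,1[$, from a trial frame $\bar U$) Put $r=1/\ln(1/\delta)$. For $i=1,\dots,n$ do the following.

(a) Choose a unit vector $\zeta\in\mathbb R^n$ with $h_j(\bar U\zeta)=0$ for all $j<i$. Let $u=\bar U\zeta$, shortened to length $r$ if it is longer.

(b) While $f_x(u)<f(x)+\delta$, double $u$, and fail if $\|u\|$ exceeds $r$. Then, while $f_x(u/2)\ge f(x)+\delta$, halve $u$.

(c) Set $u_i=u$ and $h_i=Df_x(u_i)$.

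Return $U=(u_1,\dots,u_n)$, or fail if these vectors are dependent.

**Procedure 2.3** (Direction at $x$ from $\delta$ and $\bar U$) The procedure fails if the input has $\delta\ge1$ or if one of its calls fails.

(a) Compute $U$ by Procedure 2.2 and fit with frame $U$. Let $\hat m$ be the least common multiple of the integers nearest to $1/\lambda_1,\dots,1/\lambda_n$.

(b) With $A$ from the latest fit, replace $\delta$ by $\max\{\eta_A,\delta^{1+1/\hat m}\}$. Then fit with frame $U_A(\delta)$.

(c) If the maximum in (b) was attained by its first entry, return $A$ and $v=-A^{-1}b$ from the fit just made. Otherwise go to (b).

**Algorithm 2.1**

*Step 1.* Choose $x_0\in M$, $\beta,\sigma\in\,]0,1[$, a pattern, and a frame $\bar U_0$ at $x_0$. Set $\delta_0=1$ and $k=0$.

*Step 2.* Put $G_k=\|\operatorname{grad}f(x_k)\|$. Stop if $G_k=0$.

*Step 3.* Run Procedure 2.3 at $x_k$ from $\delta_k$ and $\bar U_k$. If it returns $A,v$ with
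$$\|v\|\le1,\qquad g(\operatorname{grad}f(x_k),v)\le-G_k^3,\tag{3}$$
set $d_k=v$ and $A_k=A$. Otherwise set $d_k=-\operatorname{grad}f(x_k)$ and $A_k=\frac12\mathrm{id}$.

*Step 4.* Let $B_k$ be the multiple of the identity for which $s_k=1$, and let $\sigma_k=\min\{\sigma,G_k\}$. Find $\alpha_k$ from (1) and set $x_{k+1}=\exp_{x_k}(\alpha_kd_k)$.

*Step 5.* Set $\delta_{k+1}=G_k$. Let $\bar U_{k+1}$ be the parallel transport of $U_{A_k}(G_k)$ along the step. Increase $k$ and return to Step 2.

Each fit is a linear least-squares problem with $(n+1)(n+2)/2$ unknowns.

## 3 Global Convergence

No convexity is needed in this section. Let $\mathcal L=\{f\le f(x_0)\}$.

**Proposition 3.1** *If $\mathcal L$ is compact, then each iteration of Algorithm 2.1 is finite. Moreover, there is a nondecreasing function $\chi:\,]0,\infty[\,\to\,]0,\infty[$ with $f(x_k)-f(x_{k+1})\ge\chi(G_k)$.*

*Proof* Doubling in Procedure 2.2 ends because of the cap $r$, and halving ends by continuity. In Procedure 2.3 we have $\eta_A\ge\min\{1,(G_k/\sqrt n)^3\}$. Each repetition raises $\delta<1$ to a fixed power larger than one, so that loop also ends.

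Put $\gamma_k=-g(\operatorname{grad}f(x_k),d_k)\ge\min\{G_k^2,G_k^3\}$. Since $s_k=1$, condition (1) reads
$$f_{x_k}(\alpha d_k)-f(x_k)\le-\sigma_k\alpha(1-\alpha/2)\gamma_k.\tag{4}$$
The pairs $(x_k,d_k)$ lie in a compact subset of $TM$. Hence there is $L>0$ such that the left side of (4) is at most $-\alpha\gamma_k+L\alpha^2$ for $\alpha\in[0,1]$. Thus (4) holds when $L\alpha\le(1-\sigma)\gamma_k$, and
$$\alpha_k\ge\min\{1,\beta(1-\sigma)\gamma_k/L\}.$$
The decrease is at least $\sigma_k\alpha_k\gamma_k/2$, which gives $\chi$. □

**Theorem 3.1** *Suppose that $\mathcal L$ is compact and Algorithm 2.1 does not stop. Then $G_k\to0$. If $x^*$ is the only stationary point in $\mathcal L$, then $x_k\to x^*$.*

*Proof* Proposition 3.1 gives $\sum_k\chi(G_k)<\infty$, so $G_k\to0$. Every accumulation point is therefore stationary, and compactness gives the second assertion. □

## 4 Convergence Rate

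We work under the following assumption.

**(H)** There are an integer $q\ge2$, a number $c_0>0$ and a ball about $x^*$ on which $f$ is convex, is of class $C^q$ with Lipschitz $q$-th derivatives, and satisfies $f(x)-f(x^*)\ge c_0\,d(x,x^*)^q$.

Shrink the ball so that it is strongly convex. We identify its points and tangent vectors with their components in normal coordinates at $x^*$, and write $|\cdot|$ for Euclidean vector and operator norms. The matrix of the metric at $x$ is $I+O(|x|^2)$. The function $F=f-f(x^*)$ satisfies $c_0|x|^q\le F(x)\le C|x|^2$. Constants may depend on $M$, $f$, $x^*$ and the pattern, and $\asymp$ means equality up to such constant factors.

Let $\mu(u,v)$ denote the geodesic midpoint of $u$ and $v$. This mapping is smooth, and $\mu(u,0)=\mu(0,u)=u/2$.

**Lemma 4.1** *Assume (H).*

(a) *For each $L\ge1$ there is $C_L$ such that $F(su)\le C_LF(u)$ for $|s|\le L$ and all small $u$.*

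(b) *There is $C$ such that $F(u+v)\le C(F(u)+F(v))$ for all small $u,v$.*

*Proof* (a) On $[-L,L]$, the $q$-th derivative of $s\mapsto F(su)$ is $O(|u|^q)=O(F(u))$. So this function is within $O(F(u))$ of a polynomial of degree less than $q$. On $[0,1]$ it lies between $0$ and $F(u)$, by convexity. All norms on polynomials of degree less than $q$ are equivalent, and (a) follows.

(b) Let $\delta=F(u)+F(v)>0$, and let $S$ be the set of points of the ball where $F\le\delta$. This set is compact and geodesically convex. It contains a ball about $0$ of radius $\asymp\delta^{1/2}$, and its points satisfy $|x|^q=O(\delta)$.

Choose $u_1,\dots,u_n\in S$ so that the matrix $T=(u_1,\dots,u_n)$ has maximal $|\det T|$. Cramer's rule gives $S\subset T[-1,1]^n$, and hence $|T^{-1}|=O(\delta^{-1/2})$. For $s\in[-1,1]^n$ define
$$z_1(s)=s_1u_1,\qquad z_i(s)=\mu(z_{i-1}(s),s_iu_i),\qquad\Psi(s)=T^{-1}z_n(s).$$
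The $q$-th derivatives of $\Psi$ are $O(|T^{-1}|\max_i|u_i|^q)=O(1)$. Also, $\Psi$ is bounded on $[0,1]^n$, because $z_n(s)\in S$ there. Comparison with the Taylor polynomial, as in (a), bounds the $C^2$ norm of $\Psi$ on $[-1,1]^n$ independently of $\delta$.

Now $\Psi(0)=0$, and $D\Psi(0)$ is diagonal with entries in $[2^{-n},1]$. By the inverse function theorem, the image of $\Psi$ contains a ball about $0$ whose radius $\rho$ is independent of $\delta$. Convexity and (a) give
$$F(z_n(s))\le\max_iF(s_iu_i)=O(\delta).$$
Thus $F(Tw)=O(\delta)$ for $|w|\le\rho$. By (a), the same holds for $w\in[-2,2]^n$. Finally, $u+v\in T[-2,2]^n$. □

By Lemma 4.1, the sets $V_j=\{v:F(tv)=O(|t|^j)\text{ as }t\to0\}$ are nested subspaces, with $V_2=\mathbb R^n$ and $V_{q+1}=\{0\}$. If $v\in V_j\setminus V_{j+1}$, Taylor's formula and $F\ge0$ show that $j$ is even and that $F(tv)/t^j$ has a positive limit.

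Rotate the coordinates so that each $V_j$ is spanned by coordinate vectors and $e_i\in V_{m_i}\setminus V_{m_i+1}$, with $m_1\le\dots\le m_n$. We call the even integers $m_i\le q$ the *orders* of $f$ at $x^*$. Put
$$m=\operatorname{lcm}(m_1,\dots,m_n),\quad a_i=m/m_i,\quad W=\operatorname{diag}(1/m_i),\quad D_\tau=\operatorname{diag}(\tau^{a_i}).$$
Thus $D_\tau=\delta^W$ when $\delta=\tau^m$. We give the $i$-th coordinate the weight $a_i$. A polynomial *has weight $s$* if all its monomials have weighted degree $s$.

**Proposition 4.1** *Assume (H). There is a polynomial $Q$ of weight $m$ and degree at most $q$, positive away from $0$, such that*
$$F_\tau(y):=\tau^{-m}F(D_\tau y)=Q(y)+O(\tau)\qquad(\tau\downarrow0)\tag{5}$$
*in $C^2$ on each compact set. Moreover, for small $x$,*
$$F(x)\asymp\max_i|x_i|^{m_i}.\tag{6}$$

*Proof* Write $F=P+\varrho$, where $P$ is the Taylor polynomial of degree $q$. Then $D^l\varrho(x)=O(|x|^{q+1-l})$ for $l\le2$. Since $|D_\tau|=\tau^{a_n}$ and $qa_n\ge m$, the function $\tau^{-m}\varrho\circ D_\tau$ is $O(\tau)$ in $C^2$ on compact sets.

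Lemma 4.1(b) gives $F(D_\tau y)\le C\sum_iF(\tau^{a_i}y_ie_i)=O(\tau^m)$. So $P$ has no monomial of weighted degree below $m$, and (5) holds with $Q$ the part of $P$ of weight $m$.

Clearly $Q\ge0$. Both inequalities of Lemma 4.1 pass to $Q$, so its zero set is a subspace. This subspace is invariant under all $D_\tau$, and is therefore spanned by eigenvectors of $W$. An eigenvector $y$ with eigenvalue $1/j$ lies in $V_j\setminus V_{j+1}$, whence $Q(y)=\lim_{t\to0}F(ty)/t^j>0$. Thus $Q$ vanishes only at $0$.

To obtain (6), write $x=D_\tau y$ with $\max_i|y_i|=1$ and use (5). □

Differentiating $Q(D_\tau z)=\tau^mQ(z)$ at $\tau=1$ gives
$$DQ(z)[Wz]=Q(z).\tag{7}$$
The algorithm works in normal coordinates at $x_k$ rather than at $x^*$. The sublevel sets can be very thin, so this change of coordinates is not obviously negligible. The next result shows that convexity makes it so.

**Proposition 4.2** *Assume (H). As $\tau\downarrow0$,*
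$$E_\tau(y,v):=D_\tau^{-1}\exp_{D_\tau y}(D_\tau v)=y+v+O(\tau)\tag{8}$$
*in $C^1$ on compact sets of pairs $(y,v)$. The parallel transport $\Pi$ along the same geodesic satisfies $D_\tau^{-1}\Pi D_\tau=I+O(\tau)$, uniformly on such sets.*

*Proof* Part 1. Convexity and (6) give $F(\mu(D_\tau y,D_\tau y'))=O(\tau^m)$. By (6) again, the $i$-th coordinate of this midpoint is $O(\tau^{a_i})$. That coordinate is a smooth function of $(\tau,y,y')$. Hence
$$\mu_\tau(y,y')=D_\tau^{-1}\mu(D_\tau y,D_\tau y')$$
extends smoothly to $\tau=0$, and the $i$-th component of $\mu_0$ is a polynomial of weight $a_i$.

Write the geodesic equation as $\ddot\gamma=-\Gamma_\gamma(\dot\gamma,\dot\gamma)$. Expanding a geodesic about its midpoint gives $\mu(x-sh,x+sh)=x+\frac12s^2\Gamma_x(h,h)+O(s^3)$. Therefore
$$\Gamma^\tau_y(h,h):=D_\tau^{-1}\Gamma_{D_\tau y}(D_\tau h,D_\tau h)=\partial_s^2\mu_\tau(y-sh,y+sh)\big|_{s=0}$$
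also extends smoothly to $\tau=0$. The $i$-th component of $\Gamma^0$ is a polynomial of weight $a_i$ in $(y,h)$. It is quadratic in $h$, so it involves only variables of weight less than $a_i$.

Lines through the origin are geodesics, and the Riemannian Hessian of $f$ is positive semidefinite. In the limit, these two facts become
$$\Gamma^0_y(y,y)=0,\qquad D^2Q(y)[h,h]-DQ(y)[\Gamma^0_y(h,h)]\ge0.\tag{9}$$

Part 2. We prove $\Gamma^0=0$ by descending induction on the weight. Let $a$ be one of the weights, and suppose that all components of $\Gamma^0$ of larger weight vanish. Set the coordinates of larger weight to zero and write $y=(z,u)$, where $z$ collects the coordinates of weight $a$ and $u$ those of smaller weight. Take $h=(0,w)$. The corresponding blocks $\Gamma^z_u(w,w)$ and $\Gamma^u_u(w,w)$ of $\Gamma^0$ depend only on $(u,w)$. We must show that $\Gamma^z=0$.

Let $j=m/a$, which is even. Write
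$$Q(z,u)=Q_0(z)+Q_1(z,u)+\cdots,$$
where $Q_0$ and $Q_1$ are homogeneous in $z$ of degrees $j$ and $j-1$, and the other terms have lower degree in $z$. For fixed $(u,w)$, the second expression in (9) is a nonnegative polynomial in $z$ of degree at most $j-1$. Its part of odd degree $j-1$ must vanish, that is,
$$D_u^2Q_1[w,w]=DQ_0(z)[\Gamma^z_u(w,w)]+D_uQ_1[\Gamma^u_u(w,w)].\tag{10}$$

For $w=u$, the right side is zero by the first relation in (9). So $Q_1$ has no monomial of degree at least two in $u$. But each monomial of $Q_1$ has weighted degree $a$ in $u$, and hence ordinary degree at least two in $u$. Thus $Q_1=0$.

Now (10) gives $DQ_0(z)[\Gamma^z_u(w,w)]=0$ for all $z$. Taking $z=\Gamma^z_u(w,w)$ gives $jQ_0(z)=0$, and so $z=0$ by positivity of $Q$. This finishes the induction.

Part 3. Rescaled geodesics and parallel fields solve differential equations with coefficients $\Gamma^\tau$. Since $\Gamma^0=0$, both assertions follow from smooth dependence on the parameter $\tau$. □

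By (5) and (8), on compact sets,
$$\varphi_\tau(y,v):=\tau^{-m}\big(f_{D_\tau y}(D_\tau v)-f(x^*)\big)=Q(y+v)+O(\tau),\tag{11}$$
and the same estimate holds for the first derivatives in $v$.

Let $\mathcal A$ be the space of matrices with $A_{ij}=0$ when $m_i>m_j$ and $A_{ij}=A_{ji}$ when $m_i=m_j$. For $\theta=(A,b,c)\in\mathcal A\times\mathbb R^n\times\mathbb R$ put
$$R_\theta(z)=DQ(z)[Az+b]+c.$$

**Definition 4.1** The pattern is *poised at $x^*$* if, for every $\theta\ne0$, every $y\in\mathbb R^n$ and every invertible matrix $U$, at least one of the numbers $R_\theta(y+U\xi_j)$ is nonzero.

**Lemma 4.2** *Assume (H).*

(a) *If no nonzero polynomial of degree at most $q$ vanishes on the pattern, then the pattern is poised.*

(b) *If $N\ge(n+1)(3n+2)/2$, then Lebesgue almost every pattern is poised.*

*Proof* We first show that $R_\theta\equiv0$ implies $\theta=0$. Evaluating at $0$ gives $c=0$. Hence $Q$ is constant along the solutions of $\dot z=Az+b$. Its only zero is the origin, so $b=0$. Its level sets are bounded, so $e^{tA}$ is bounded for $t\in\mathbb R$. But $A$ is block triangular with symmetric diagonal blocks, and so has real eigenvalues. Its Jordan form then shows that $A=0$.

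Thus, for $\theta\ne0$, the function $\xi\mapsto R_\theta(y+U\xi)$ is a nonzero polynomial of degree at most $q$. This proves (a).

For (b), consider the semialgebraic set of all $(\theta,y,U,\xi_1,\dots,\xi_N)$ with $|\theta|=1$, $U$ invertible and $R_\theta(y+U\xi_j)=0$ for all $j$. Its fibers over $(\theta,y,U)$ have dimension at most $N(n-1)$. So its dimension is at most
$$\tfrac12(n+1)(n+2)-1+n+n^2+N(n-1)<nN.$$
Its projection to $(\mathbb R^n)^N$ is the set of patterns that are not poised. This projection is semialgebraic of dimension less than $nN$, and hence null. These properties of dimension are in [20, Chapter 4]. □

**Definition 4.2** Let $K\ge1$, $\delta>0$, and let $U$ be a frame at a point $x\ne x^*$ of the ball. The triple $(x,\delta,U)$ is *$K$-adapted* if $F(x)\le K\delta$ and both $\delta^{-W}U$ and its inverse have norm at most $K$.

Constants in $O_K$ may also depend on $K$.

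**Lemma 4.3** *Assume (H) and let the pattern be poised. Let $(x,\delta,U)$ be $K$-adapted, with $\delta$ sufficiently small depending on $K$, and put $\tau=\delta^{1/m}$. Then the fit at $x$ with frame $U$ succeeds, and the integers nearest to the $1/\lambda_i$ are the orders of $f$. Moreover,*
$$A-W=O_K(\tau),\qquad A_{ij}=O_K\big(\tau\,\delta^{1/m_i-1/m_j}\big)\quad\text{if }m_i<m_j,\tag{12}$$
*and $v=-A^{-1}b$ satisfies*
$$\delta^{-W}v=O_K(1),\qquad F(\exp_xv)=O_K(\delta^{1+m_1/m}).\tag{13}$$

*Proof* Put $y=D_\tau^{-1}x$ and $\hat U=D_\tau^{-1}U$. By (6), the pair $(y,\hat U)$ lies in a compact subset of $\mathbb R^n\times GL_n$ depending only on $K$. Change the unknowns to
$$\hat A=D_\tau^{-1}AD_\tau,\qquad\hat b=D_\tau^{-1}b,\qquad\hat c=(c-f(x^*))/\delta.$$

The metric at $x$ is $I+O_K(\tau^2)$. So the entries $A_{ij}$ with $i\le j$ are free coordinates on the self-adjoint operators. The remaining entries are linear functions of them, with
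$$A_{ji}=A_{ij}+O_K(\tau^2)\max_{k\le l}|A_{kl}|\qquad(i<j).\tag{14}$$
For $i\le j$ we have $a_i\ge a_j$, $A_{ij}=\tau^{a_i-a_j}\hat A_{ij}$ and $\hat A_{ji}=\tau^{a_i-a_j}A_{ji}$. Let $A'\in\mathcal A$ agree with $\hat A$ on and above the diagonal. These relations give $\hat A=A'+O_K(\tau)|A'|$. We take $(A',\hat b,\hat c)$ as the unknowns.

After division by $\delta$, the residuals in (2) are
$$D_v\varphi_\tau(y,\hat U\xi_j)[\hat A\hat U\xi_j+\hat b]+\hat c-\varphi_\tau(y,\hat U\xi_j).$$
They are affine functions of the unknowns. By (11) and (7), their coefficients are within $O_K(\tau)$ of those of
$$R_\theta(y+\hat U\xi_j),\qquad\theta=(A'-W,\ \hat b-A'y,\ \hat c).$$
By poisedness, these limiting residuals vanish simultaneously only at $(A',\hat b,\hat c)=(W,Wy,0)$. Their coefficient matrix thus has full column rank. By compactness, its least singular value is bounded below. Hence, for small $\delta$, the least-squares solution is unique and satisfies
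$$\hat A=W+O_K(\tau),\qquad\hat b=Wy+O_K(\tau).$$

Undoing the scaling on and above the diagonal, and using (14) below it, gives (12). The eigenvalues of $A$ therefore approach the numbers $1/m_i\in[1/q,1/2]$, which proves the first assertions.

Finally, $D_\tau^{-1}v=-\hat A^{-1}\hat b=-y+O_K(\tau)$. By (8), the $i$-th coordinate of $\exp_xv$ is $O_K(\tau^{a_i+1})$. Now (6) gives $F(\exp_xv)=O_K(\tau^{m+m_1})$. □

**Lemma 4.4** *There is a constant $K_1$, independent of $K$, such that the following holds in the setting of Lemma 4.3, for $\delta$ sufficiently small depending on $K$.*

(a) *For $\delta^{1+1/m}\le t\le1$, the matrix $t^{-W}U_A(t)$ and its inverse have norm at most $2$.*

(b) *For $\delta'=\max\{\eta_A,\delta^{1+1/m}\}$, the triple $(x,\delta',U_A(\delta'))$ is $K_1$-adapted. If $\delta'=\eta_A$, then also $\delta'\le K_1F(x)$.*

*Proof* (a) The matrix $Y(s)=e^{sW}e^{-sA}$ satisfies $Y(0)=I$ and $Y'=-ZY$, where $Z(s)=e^{sW}(A-W)e^{-sW}$. Let $0\le s\le(m+1)\ln(1/\tau)$, so that $\delta e^s\le1/\tau$.

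If $m_i\ge m_j$, then (12) gives $Z_{ij}=O_K(\tau)$. Otherwise $\omega=1/m_i-1/m_j$ lies in $]0,1/2[$, and (12) gives
$$Z_{ij}=O_K\big(\tau(\delta e^s)^\omega\big)=O_K(\tau^{1/2}).$$
By Gronwall's inequality, $t^{-W}t^A=I+O_K(\tau^{1/2}\ln(1/\tau))$ for the stated range of $t$. Since $U_A(t)=t^A(o_1,\dots,o_n)$ and the last matrix is nearly orthogonal, (a) follows.

(b) All constants in this part are independent of $K$. Put $\Delta=F(x)$. By (6), the vector $\Delta^{-W}x$ is bounded. So (5) gives $|DF(x)\Delta^W|\le C\Delta$, while convexity gives
$$\Delta\le DF(x)[x]\le C|DF(x)\Delta^W|.$$
Since $|W|\le1/2$, we also have $|DF(x)t^W|\le C\sqrt{t\Delta}$ for $t\ge\Delta$.

Let $\psi(t)=\max_it^{\lambda_i-1}|g(\operatorname{grad}f(x),o_i)|$. Then $\psi(\eta_A)=1$, and $\eta_A\le1$ because the gradient is small. By (a),
$$t\psi(t)\asymp|DF(x)t^W|\qquad(\delta^{1+1/m}\le t\le1).$$

Suppose that $\Delta>\delta'$. Then $\psi(\Delta)\ge c_1$ for a constant $c_1>0$. Since $\lambda_i\le2/3$,
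$$1=\psi(\eta_A)\ge(\Delta/\eta_A)^{1/3}\psi(\Delta),$$
and so $\Delta\le c_1^{-3}\delta'$. Thus $\Delta=O(\delta')$ in every case. Together with (a), this proves adaptedness.

If $\delta'=\eta_A\ge\Delta$, then $\delta'=\delta'\psi(\delta')\le C\sqrt{\delta'\Delta}$, so $\delta'\le C^2\Delta$. If $\delta'<\Delta$, the last assertion is trivial. □

**Lemma 4.5** *Assume (H). There is $K_2$ with the following property. If $\delta$ is small and $x$ is a point of the ball with $0<F(x)\le\delta$, then Procedure 2.2 succeeds for every trial frame $\bar U$, and $(x,\delta,U)$ is $K_2$-adapted. If $(x,\delta,\bar U)$ is $4$-adapted, the number of evaluations is bounded independently of $x$ and $\delta$.*

*Proof* As $\delta\to0$, we have $r\to0$ and $\delta^{1/q}=o(r)$. So all trial geodesics stay in the ball. The growth condition gives $f_x(u)\ge f(x)+\delta$ whenever $r/2\le\|u\|\le r$. Hence the cap is never exceeded, and
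$$f_x(u_i/2)<f(x)+\delta\le f_x(u_i).$$

Put $\tau=\delta^{1/m}$. By (6), the vectors $y=D_\tau^{-1}x$ and $y'=D_\tau^{-1}\exp_x(u_i/2)$ are bounded. By (8) and the contraction principle, the equation $E_\tau(y,v)=y'$ has a bounded solution $v$. Short geodesics are unique, so $u_i/2=D_\tau v$. Thus $\hat u_i=D_\tau^{-1}u_i$ is bounded. By (11), so is the linear form $\hat h_i=\delta^{-1}h_iD_\tau$.

Convexity gives $\hat h_i(\hat u_i)\ge(f_x(u_i)-f(x))/\delta\ge1$, and by construction $\hat h_j(\hat u_i)=0$ for $j<i$. So the matrix $(\hat h_j(\hat u_i))$ has determinant at least one. It is the product of two bounded matrices, one of which is $D_\tau^{-1}U$. Therefore $D_\tau^{-1}U$ has a bounded inverse.

If the trial triple is $4$-adapted, no shortening occurs, and $u_i$ is a multiple of $\bar U\zeta$ by a factor in $[1/(4K_2),4K_2]$. This bounds the number of doublings and halvings. □

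**Theorem 4.1** *Suppose that Algorithm 2.1 generates an infinite sequence converging to a point $x^*$ that satisfies (H), and that the pattern is poised at $x^*$. Put $p=1+m_1/m$. Then there are $C>0$ and $\vartheta\in\,]0,1[$ such that, for all large $k$, we have $\alpha_k=1$ and*
$$f(x_{k+1})-f(x^*)\le C\big(f(x_k)-f(x^*)\big)^p,\qquad d(x_k,x^*)\le C\vartheta^{\,p^k}.\tag{15}$$
*If $j$ is a fixed integer with $p^j\ge2m_n/m_1$, then $d(x_{k+j},x^*)=O(d(x_k,x^*)^2)$. In particular, the convergence is quadratic when all orders are equal.*

*Proof* Put $\Delta_k=F(x_k)$. For large $k$,
$$\Delta_k\le G_k,\qquad G_k^2\le C\Delta_k.\tag{16}$$
The first inequality follows from convexity. The second holds because a short gradient step lowers $f$ by a fixed multiple of $G_k^2$ and cannot go below $f(x^*)$. In particular, $\Delta_k\le\Delta_{k-1}\le G_{k-1}=\delta_k\to0$.

Let $K=\max\{K_1,K_2\}$, and consider Procedure 2.3 at a late iteration. By Lemma 4.5, the first fit uses a $K$-adapted triple, whatever $\bar U_k$ is. By Lemma 4.3, this fit succeeds and $\hat m=m$. Induction with Lemmas 4.3 and 4.4 shows that every further fit succeeds and uses a $K$-adapted triple, at a level not exceeding $\max\{\delta_k,K\Delta_k\}$. The smallness requirements of the lemmas are therefore met throughout. The loop ends as in Proposition 3.1, and its last level $\delta$ satisfies
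$$\Delta_k/K\le\delta\le K\Delta_k.\tag{17}$$

By (13), the returned vector $v$ tends to zero and $F(\exp_{x_k}v)\le C\Delta_k^p\le\Delta_k/2$. Put $\gamma=-g(\operatorname{grad}f(x_k),v)$. Convexity gives $\gamma\ge\Delta_k/2$. Also, (5), (13) and (17) give
$$\gamma\le|DF(x_k)\delta^W|\,|\delta^{-W}v|\le C\Delta_k.$$
By (16), the test (3) is passed, so $d_k=v$. At $\alpha=1$, the left side of (4) is at most $-\Delta_k/2$, and the right side is at least $-C\sigma_k\Delta_k/2$. Since $\sigma_k\to0$, the unit step is accepted. This proves the first estimate in (15).

By (6), we have $C^{-1}d(x_k,x^*)^{m_n}\le\Delta_k\le Cd(x_k,x^*)^{m_1}$. Iterating the first estimate now gives the second. It also gives
$$d(x_{k+j},x^*)^{m_n}=O\big(d(x_k,x^*)^{m_1p^j}\big),$$
which proves the $j$-step estimate. When all orders are equal, $p=2$ and $j=1$ is admissible. □

The next theorem shows that the rate remains superlinear when evaluations are counted instead of iterations.

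**Theorem 4.2** *Under the assumptions of Theorem 4.1, an iterate with $f(x_k)-f(x^*)\le\varepsilon$ is reached after at most*
$$12\,m^2N\ln\ln(1/\varepsilon)+O(1)\qquad(\varepsilon\downarrow0)$$
*gradient evaluations and $O(\ln\ln(1/\varepsilon))$ function evaluations. The implied constants may depend on the run, but not on $\varepsilon$.*

*Proof* Discard finitely many iterations, and put $\ell_k=\ln\ln(1/\Delta_k)$ and $\ell=\ln\ln(1/\varepsilon)$. Since $m_1\ge2$, (15) gives $\Delta_{k+1}\le\Delta_k^{1+1/m}$. As $\ln(1+1/m)\ge1/(2m)$, at most $2m\ell+O(1)$ iterations have $\Delta_k>\varepsilon$.

Suppose that iteration $k$ executes part (b) of Procedure 2.3 exactly $J+1$ times. The level $G_{k-1}^{(1+1/m)^J}$ then belongs to a $K$-adapted triple, so it is at least $\Delta_k/K\ge\Delta_k^2$. By (16), $G_{k-1}\le\Delta_{k-1}^{1/3}$. Hence
$$(1+1/m)^J\le6e^{\ell_k-\ell_{k-1}},\qquad J\le2m(2+\ell_k-\ell_{k-1}).$$
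The iteration makes $J+2$ fits and uses $n+1$ further gradients. Poisedness implies $N\ge n+1$, so it uses at most $(J+3)N$ gradients. Summing over the iterations with $\Delta_k>\varepsilon$ gives at most
$$\big(2m(4m+3)+2m\big)N\ell+O(1)\le12m^2N\ell+O(1).$$

Each fit uses $N$ function values, and each line-search uses one. It remains to bound the cost of Procedure 2.2. Put $t=G_k$, and let $\delta$ be the last level of iteration $k$. By (16) and (17), we have $\delta^{1+1/m}\le\Delta_k\le t\le1$ and $\delta\le Kt$. So Lemma 4.4(a) applies to $U_{A_k}(t)$. By (6) and (13), the vectors $t^{-W}x_k$ and $t^{-W}d_k$ are bounded. The transport estimate of Proposition 4.2 now shows that $(x_{k+1},\delta_{k+1},\bar U_{k+1})$ is $4$-adapted. Lemma 4.5 then bounds the cost of each call by a constant. □

By Lemma 4.2(b), one can take $N=(n+1)(3n+2)/2$ and draw the pattern once from any distribution with a density. Since $m\le\operatorname{lcm}(1,\dots,q)$, the leading coefficient in Theorem 4.2 is then at most $C_qn^2$.

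**Corollary 4.1** *Let $M$ be a real-analytic Hadamard manifold. Let $f$ be real-analytic and convex, with a nonempty bounded set of minimizers, and let $N\ge(n+1)(3n+2)/2$. For almost every pattern and every $x_0$, Algorithm 2.1 either stops at a minimizer or satisfies the conclusions of Theorems 4.1 and 4.2.*

*Proof* If there were two minimizers, $f$ would be constant on the segment joining them. By analyticity, it would be constant on the whole geodesic line through them, which is unbounded. So the minimizer $x^*$ is unique, and it is the only stationary point.

The function $f-f(x^*)$ has a positive minimum on the unit sphere about $x^*$. By convexity, the sublevel sets are therefore compact. Theorem 3.1 gives $x_k\to x^*$.

The Łojasiewicz inequality [21] states that the absolute value of an analytic function is locally bounded below by a positive multiple of a power of the distance to its zero set. This gives (H), and Lemma 4.2(b) gives poisedness. □

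**Remark 4.1** Under the assumptions of [4, Theorem 4.3], condition (H) holds with $q=2$ and all orders equal $2$. By Lemma 4.2(a), every pattern that determines quadratic polynomials is poised. Theorem 4.1 then gives quadratic convergence without Hessian evaluations.

**Remark 4.2** No constant parameter $\sigma_k=\sigma$ works for all $q$, whatever $d_k$ and $B_k$ are. Indeed, take $f(x)=x^{2s}$ on $\mathbb R$. Since $\alpha_k\le s_k$, condition (1) implies
$$\sigma s|x_k|^{2s-1}|x_{k+1}-x_k|\le f(x_k)-f(x_{k+1})\le x_k^{2s}.$$
If $\sigma s>1$, then $|x_{k+1}|\ge(1-1/(\sigma s))|x_k|$, so the convergence is at best linear.

**Example 4.1** Let $M$ be a Hadamard manifold with $n\ge2$, let $\gamma$ be a geodesic line through $x^*$, and let $s\ge2$ be an integer. The function
$$f(x)=d(x,\gamma)^2+d(x,x^*)^{2s}$$
is smooth and convex, with orders $2,\dots,2,2s$. Uniform convexity and the Polyak–Łojasiewicz inequality both fail along $\gamma$. Newton iterates started on $\gamma$ stay on it and converge linearly, with ratio $(2s-2)/(2s-1)$. For almost every pattern of the size in Lemma 4.2(b), and from every starting point, Algorithm 2.1 either stops at $x^*$ or converges with order at least $1+1/s$.

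## 5 Conclusions

Uniform convexity is not needed for superlinear convergence of a descent method with the line-search of [3,4]. Local convexity, growth of finite order and matching smoothness suffice, provided that the direction comes from a fitted weighted Euler identity, the pattern is poised, and the line-search parameter vanishes with the gradient.

The results are asymptotic and assume exact arithmetic. They concern this particular direction rather than Newton or BFGS directions. Non-isolated minimizers, inexact gradients, and updates using one gradient per iteration are not treated here.

## References

1. Udrişte, C.: Convex Functions and Optimization Methods on Riemannian Manifolds. Kluwer, Dordrecht (1994)
2. Absil, P.A., Mahony, R., Sepulchre, R.: Optimization Algorithms on Matrix Manifolds. Princeton University Press, Princeton (2008)
3. Shi, Z.J., Shen, J.: Convergence of descent method with new line search. J. Appl. Math. Comput. **20**, 239–254 (2006)
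4. Li, X.B., Huang, N.J., Ansari, Q.H., Yao, J.C.: Convergence rate of descent method with new inexact line-search on Riemannian manifolds. J. Optim. Theory Appl. **180**, 830–854 (2019)
5. Yue, M.C., Zhou, Z., So, A.M.C.: On the quadratic convergence of the cubic regularization method under a local error bound condition. SIAM J. Optim. **29**, 904–932 (2019)
6. Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096
7. Griewank, A.: On solving nonlinear equations with simple singularities or nearly singular solutions. SIAM Rev. **27**, 537–563 (1985)
8. Feng, D., Frank, P.D., Schnabel, R.B.: Local convergence analysis of tensor methods for nonlinear equations. Math. Program. **62**, 427–459 (1993)
9. Leykin, A., Verschelde, J., Zhao, A.: Newton's method with deflation for isolated singularities of polynomial systems. Theor. Comput. Sci. **359**, 111–122 (2006)
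10. Doikov, N., Nesterov, Y.: Local convergence of tensor methods. Math. Program. **193**, 315–336 (2022)
11. Davis, D., Drusvyatskiy, D., Jiang, L.: Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791
12. Criscitiello, C., Martínez-Rubio, D., Boumal, N.: Open problem: polynomial linearly-convergent method for geodesically convex optimization? arXiv:2307.12743
13. A polynomial linearly-convergent ellipsoid search algorithm for Riemannian optimization on locally symmetric manifolds. Preprint, arXiv:2612.25727 (2026)
14. Jacobson, D.H., Oksman, W.: An algorithm that minimizes homogeneous functions of $N$ variables in $N+2$ iterations and rapidly minimizes general functions. J. Math. Anal. Appl. **38**, 535–552 (1972)
15. Schulz, H.: Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. Indiana Univ. Math. J. **40**, 1267–1275 (1991)
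16. Bruna, J., Nagel, A., Wainger, S.: Convex hypersurfaces and Fourier transforms. Ann. Math. **127**, 333–365 (1988)
17. Bellaïche, A.: The tangent space in sub-Riemannian geometry. In: Sub-Riemannian Geometry, pp. 1–78. Birkhäuser, Basel (1996)
18. Sontag, E.D.: For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. J. Nonlinear Sci. **12**, 553–583 (2002)
19. Betke, U., Henk, M.: Approximating the volume of convex bodies. Discrete Comput. Geom. **10**, 15–21 (1993)
20. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
21. Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS **67**, 5–42 (1988)
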